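# Existence of Optimal Shapes under a Local Second Order Condition on the Integrand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of integral objectives over quasi-open sets, subject to a semilinear elliptic Dirichlet problem and a volume constraint. Such problems often have no solution, because minimizing sequences develop fine perforations. The available existence results for non-energy objectives rely on monotonicity or linearity. We prove that an optimal domain exists as soon as the integrand has a negative second derivative on the closure of the region where it increases with the modulus of the state. No sign or convexity condition is imposed on the state equation. In dimensions two, three and four, the condition is also necessary for generic autonomous integrands, apart from a trivial case. The proof rests on a pointwise second order optimality condition for the relaxed problem.

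## 1 Introduction

Whether an optimal design exists is one of the first questions in shape optimization. It also matters for computations, since without a minimizer, finer discretizations may produce ever finer structures. We address this question for problems of the form

$$\min_\Omega \int_\Omega j(x,u_\Omega)\,dx, \tag{1.1}$$

where $u_\Omega$ solves an elliptic partial differential equation on $\Omega$ with homogeneous Dirichlet conditions. No regularity is imposed on the competing domains.

In general, (1.1) has no solution. Increasingly perforated domains generate a term $\mu u$ in the limit equation, where $\mu$ is a capacitary measure [10]. This already happens for $-\Delta u=1$ and $j(x,s)=(s-s_0)^2$ with small $s_0>0$; see [3, Section 4.2]. The relaxed problem and its first order conditions are due to Buttazzo and Dal Maso [4]. The description of relaxed states as subsolutions goes back to Chipot and Dal Maso [9].

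Several mechanisms are known to prevent relaxation. The theorem in [5] covers objectives which decrease under set inclusion. Buttazzo, Maiale and Velichkov [7] treat the $p$-Laplacian with a non-negative right hand side and a non-increasing integrand. Henrot, Mazari and Privat [13] obtain monotonicity, and hence existence, for a Dirichlet-type energy with a small semilinear term under sign conditions.

Two results allow a sign-changing right hand side in the Poisson equation. Buttazzo and Velichkov [8] prove existence for $j(x,s)=g(x)s$. Etling, Herzog, Loayza and Wachsmuth [11, Theorem 2.1 and Remark 2.3] prove it for $j(x,s)=s$, and more generally for integrands which increase on $(-\infty,0]$ and are non-negative on $[0,\infty)$. For the regularity of optimal sets with affine integrands, see [6].

A different line of work concerns bilinear control problems. In [14, 15], highly oscillating perturbations show that the second derivative has the wrong sign unless the control is bang-bang. We borrow this idea. In our setting, however, the perturbed object is a possibly singular measure on a quasi-open set, and the state need not be continuous.

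### Our Contribution

We extend the existence theorems of [11] and [8]. For a smooth integrand $j=j(s)$, the new condition reads

$$s\,j'(s)\ge0\quad\Longrightarrow\quad j''(s)<0\qquad(s\neq0). \tag{1.2}$$

Thus $j$ need not be monotone, and it may be arbitrarily convex wherever it decreases with $|s|$. To our knowledge this is new even for $-\Delta u=1$. The result holds for strongly monotone equations $-\Delta u=f(x,u)$, for $x$-dependent integrands, and with a volume constraint.

We also prove a converse. For $d\in\{2,3,4\}$ and generic $j$, optimal domains exist for all such state equations if and only if, on each half-line, $j$ is non-negative or satisfies (1.2).

Section 2 contains the setting and the main results. Section 3 introduces relaxed states, and Section 4 derives their optimality conditions. Existence is proved in Section 5 and the converse in Section 6. Section 7 concludes the paper.

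## 2 Preliminaries

Let $d\ge2$, let $D\subset\mathbb R^d$ be bounded and open, and let $m>0$. We consider

$$\text{Minimize}\quad\int_\Omega j(x,u)\,dx\quad\text{s.t.}\quad
\begin{cases}\Omega\subset D\text{ quasi-open},\quad|\Omega|\le m,\\ u\in H_0^1(\Omega),\quad-\Delta u=f(x,u)\text{ in }H^{-1}(\Omega).\end{cases} \tag{2.1}$$

Sobolev functions are extended by zero and identified with their quasi-continuous representatives. The space $H_0^1(\Omega)$ consists of those which vanish quasi-everywhere (q.e.) outside $\Omega$, and $H_0^1(\Omega)_+$ is its non-negative cone. We write $(u,v)=\int\nabla u\cdot\nabla v\,dx$ and $\|u\|^2=(u,u)$, while $\|\cdot\|_2$ is the $L^2$-norm. Subscripts $s$ denote derivatives in the second variable, and $f(u)$ abbreviates $f(\cdot,u(\cdot))$.

**Assumption 2.1.** The function $f$ is measurable in $x$ and $C^2$ in $s$. We have $f(\cdot,0)\in L^2(D)$, and $f_s$, $f_{ss}$ are bounded. There are $c\in L^\infty(D)$ and $\gamma>0$ such that

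$$f_s(x,s)\le c(x)\qquad\text{and}\qquad\|v\|^2-\int_Dc\,v^2\,dx\ge\gamma\|v\|^2\quad\forall v\in H_0^1(D).$$

This includes the Poisson equation with any right hand side in $L^2(D)$. Define the residual by

$$\langle R(u),\varphi\rangle=\int_Df(u)\,\varphi\,dx-(u,\varphi).$$

Then $-R$ is Lipschitz continuous and strongly monotone with constant $\gamma$. Hence each quasi-open $\Omega\subset D$ has a unique *state* $u_\Omega$.

Let $w\in H_0^1(D)_+$ solve $-\Delta w-cw=|f(\cdot,0)|$. We will see that $|u_\Omega|\le w$. The function $w$ is bounded if $f(\cdot,0)\in L^r(D)$ for some $r>d/2$, and thus always for $d\le3$.

**Assumption 2.2.** We have $j(\cdot,0)\ge0$. For $v\in H_0^1(D)$ with $|v|\le w$, the function $j(v)$ is integrable, and $v\mapsto\int_Dj(v)\,dx$ is weakly sequentially lower semicontinuous on this set.

The two *branches* of $j$ are $k^\pm(x,s)=j(x,\pm s)-j(x,0)$ for $s\ge0$.

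**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold. Suppose that each branch $k\in\{k^+,k^-\}$ has one of the following properties, not necessarily the same one.*

- **(N)** *$j$ is non-negative on the corresponding half-line.*
- **(M)** *$k(x,\cdot)$ is non-increasing.*
- **(L)** *$k(x,s)=g(x)s$ with $g\in L^2(D)$, and $f$ does not depend on $s$.*
- **(C)** *$k(x,\cdot)\in C^2([0,\infty))$ for all $x$, the derivatives $k_s$ and $k_{ss}$ are bounded on $\{0\le s\le w(x)\}$, $k_{ss}$ is continuous on $D\times(0,\infty)$, and*
$$k_{ss}<0\quad\text{on the closure of }\{k_s>0\}\text{ in }D\times(0,\infty). \tag{2.2}$$

*Then problem (2.1) has a global minimizer.*

The result of [11] is the case (N) for $k^+$ and (M) for $k^-$, with $f=f(x)$ and $m=|D|$. The result of [8] is the case (L) for both branches. The main novelty is (C). A simple example is

$$k(s)=\frac{s(1-s)}{(1+s)^2},\qquad k'(s)=\frac{1-3s}{(1+s)^3},\qquad k''(s)=\frac{6(s-1)}{(1+s)^4},$$

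which changes sign and is neither monotone nor concave.

The converse reads as follows.

**Theorem 2.4.** *Let $j=j(s)$ be of class $C^2$ on $[0,\infty)$, with $j(0)=0$. Suppose that $j(\bar s)<0$ for some $\bar s>0$, and that $j'(s_0)\ge0$ and $j''(s_0)>0$ for some $s_0>0$. If $d\ge5$, suppose in addition that*

$$j(s)>j(s_0)+j'(s_0)(s-s_0)\qquad\text{for }0\le s<s_0. \tag{2.3}$$

*Let $D=\{1<|x|<2\}$ and $m=|D|$. Then there is an $f$ satisfying Assumption 2.1 for which all states are non-negative and uniformly bounded, and (2.1) has no minimizer.*

**Corollary 2.5.** *Let $d\in\{2,3,4\}$ and $j\in C^3(\mathbb R)$ with $j(0)=0$. Suppose that $j'$ and $j''$ are bounded and have only simple zeros. The following are equivalent.*

1. *Problem (2.1) has a minimizer for all $D$, all $m$ and all $f$ satisfying Assumption 2.1.*
2. *On each of $(-\infty,0)$ and $(0,\infty)$, the function $j$ is non-negative or satisfies (1.2).*

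*Proof.* Statement 2 gives (N) or (C) for each branch, so Theorem 2.3 applies. If statement 2 fails, we may assume by reflection that it fails on $(0,\infty)$. Then $j$ takes a negative value there, and $j'(s_0)\ge0$, $j''(s_0)\ge0$ for some $s_0>0$. If $j''(s_0)=0$, simplicity of the zeros shows that $j'(s_0)>0$ and that $j''$ changes sign at $s_0$. Both derivatives are then positive at a nearby point. In either case Theorem 2.4 applies. ∎

We use the following standard facts; see [2, Section 5.8] for the background on capacity.

- **(F1)** Up to a set of zero capacity, each quasi-open subset of $D$ equals $\{z>0\}$ for some $z\in H_0^1(D)_+$.
- **(F2)** For $z\in H_0^1(D)_+$, the functions $\varphi\in H_0^1(D)$ with $0\le\varphi\le Cz$ for some $C$ are dense in $H_0^1(\{z>0\})_+$; see [16, Lemme 3.4].
- **(F3)** A non-negative element of $H^{-1}(D)$ is a Radon measure. It vanishes on sets of zero capacity and acts on $H_0^1(D)$ by integration.
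- **(F4)** Quasi-every point is a Lebesgue point of a given $H^1$-function [1, Theorem 6.2.1].
- **(F5)** Let $r\le1$, and let $0\le z\in H^1(B_{2r})$ satisfy $-\Delta z\le C_1z+C_2$. Then $z^2\le C\,(r^{-d}\int_{B_{2r}}z^2\,dx+C_2^2)$ a.e. in $B_r$, with $C=C(d,C_1)$; see [12, Theorem 8.17].

## 3 Relaxed States

We treat the positive and negative parts of a state separately. Put

$$\mathcal K^+=\{u\in H_0^1(D)_+:\ \langle R(u),\varphi\rangle\ge0\text{ for all }\varphi\in H_0^1(D)\text{ with }0\le\varphi\le u\}.$$

By (F2), the inequality extends to all $\varphi\in H_0^1(\{u>0\})_+$. We call $u\in\mathcal K^+$ *classical* if $R(u)$ vanishes on $H_0^1(\{u>0\})$. The set $\mathcal K^-$ and its classical elements are defined in the same way from the nonlinearity $-f(x,-s)$, which also satisfies Assumption 2.1.

**Lemma 3.1.**

1. *Every state $u$ satisfies $u^\pm\in\mathcal K^\pm$.*
2. *The sets $\mathcal K^\pm$ are weakly sequentially compact, and their elements are bounded above by $w$.*
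3. *If $v_1\in\mathcal K^+$ and $v_2\in\mathcal K^-$ are classical and $v_1v_2=0$, then $v_1-v_2$ is the state of $\{v_1+v_2>0\}$.*

*Proof.* 1. If $0\le\varphi\le u^+$, then $\langle R(u^+),\varphi\rangle=\langle R(u),\varphi\rangle=0$. The negative part is analogous.

2. Let $u\in\mathcal K^+$. We have $f(u)\le|f(\cdot,0)|+cu$. Hence the test function $u$ gives a uniform bound on $\|u\|$, and the test function $(u-w)^+$ gives $u\le w$.

For closedness we use the truncation from [11]. Let $\mathcal K^+\ni u_n\rightharpoonup u$ and $0\le\varphi\le u$. Then $r_n=(\varphi-u_n)^+\rightharpoonup0$, and $(u_n,r_n)=(\varphi,r_n)-\|r_n\|^2\le o(1)$. Since $\varphi-r_n=\min(\varphi,u_n)$,

$$0\le\langle R(u_n),\varphi-r_n\rangle\le\langle R(u_n),\varphi\rangle+o(1).$$

The right hand side tends to $\langle R(u),\varphi\rangle$.

3. A function $0\le\varphi\le C(v_1+v_2)$ is the sum of $\min(\varphi,Cv_1)$ and $\min(\varphi,Cv_2)$, and $R(v_1-v_2)$ vanishes on both. Now use (F2). ∎

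For non-negative $z,\varphi\in H^1(\mathbb R^d)$, the functions $\varphi_n=\min(\varphi,nz)$ satisfy

$$\varphi_n\uparrow\varphi\,\mathbf 1_{\{z>0\}},\qquad\liminf_{n\to\infty}\,(z,\varphi_n)\ge(z,\varphi). \tag{3.1}$$

Indeed, $(z,\varphi_n)\ge\int_{\{\varphi\le nz\}}\nabla z\cdot\nabla\varphi\,dx$, and $\nabla z=0$ a.e. on $\{z=0\}$. Testing with $\varphi_n/n$ gives the following familiar form of Kato's inequality.

**Lemma 3.2.** *Let $U\subset\mathbb R^d$ be open, $z\in H_0^1(D)_+$ and $g\in L^2(D)$. If $(z,\varphi)\le\int g\varphi\,dx$ for all $\varphi\in H_0^1(U)$ with $0\le\varphi\le z$, then $-\Delta z\le g\,\mathbf 1_{\{z>0\}}$ in $U$.*

Let $u\in\mathcal K^+$ and $A=\{u>0\}$. By Lemma 3.2 and (F3), $\Delta u+f(u)\mathbf 1_A$ is a non-negative Radon measure on $D$. We call its restriction $\nu_u$ to $A$ the *defect* of $u$. It satisfies

$$\langle R(u),\varphi\rangle=\int\varphi\,d\nu_u\qquad\forall\varphi\in H_0^1(A). \tag{3.2}$$

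Thus $u$ is classical precisely when $\nu_u=0$. The defect can be removed from any quasi-open subset by raising the function.

**Lemma 3.3.** *Let $u\in\mathcal K^+$, and let $\omega\subset A=\{u>0\}$ be quasi-open. There is $v\in\mathcal K^+$ with $v-u\in H_0^1(\omega)_+$ and $\nu_v(\omega)=0$. In particular, $\{v>0\}=A$.*

*Proof.* By strong monotonicity, there is $v\in u+H_0^1(\omega)_+$ with $\langle R(v),\tilde v-v\rangle\le0$ for all $\tilde v$ in this convex set. Put $z=v-u$. Then $R(v)\le0$ on $H_0^1(\omega)_+$, and $\langle R(v),\varphi\rangle=0$ whenever $0\le\varphi\le Cz$.

For $\varphi\in H_0^1(A)_+$ and $\varphi_n=\min(\varphi,nz)$, it follows that

$$(z,\varphi_n)=\langle R(u),\varphi_n\rangle+\int(f(v)-f(u))\varphi_n\,dx\le\langle R(u),\varphi\rangle+\int(f(v)-f(u))\varphi_n\,dx.$$

Since $f(v)=f(u)$ on $\{z=0\}$, (3.1) yields $\langle R(v),\varphi\rangle\ge0$. Hence $v\in\mathcal K^+$, and $R(v)$ vanishes on $H_0^1(\omega)$. By (F1) and (3.2), $\nu_v(\omega)=0$. ∎

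## 4 Optimality Conditions

In this section $k$ satisfies (L) or (C), and $I(v)=\int_Dk(v)\,dx$. We fix $u\in\mathcal K^+$, write $A=\{u>0\}$, $V=H_0^1(A)$ and $\nu=\nu_u$, and assume that

$$I(u)\le I(v)\qquad\forall v\in\mathcal K^+\cap V. \tag{4.1}$$

### 4.1 First and Second Order Conditions

The symmetric form

$$a(\phi,\varphi)=(\phi,\varphi)-\int f_s(u)\,\phi\,\varphi\,dx$$

is coercive on $V$. For $\xi\in V^*$, define the linearized state $\phi_\xi\in V$ and the adjoint state $p\in V$ by

$$a(\phi_\xi,\varphi)=-\langle\xi,\varphi\rangle,\qquad a(p,\varphi)=-\int k_s(u)\,\varphi\,dx\qquad\forall\varphi\in V.$$

We perturb the defect in the direction $\xi$ and preserve the sign of $u$ by solving an obstacle problem. The resulting differentiability statement is a simple instance of the theory in [16].

**Lemma 4.1.** *Let $\xi\in V^*$ satisfy $\nu+t\xi\ge0$ on $V_+$ for all small $t>0$. Then there are $u_t\in\mathcal K^+\cap V$ such that*

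$$\|u_t-u-t\phi_\xi\|=o(t)\qquad\text{and}\qquad R(u_t)\le\nu+t\xi\ \text{ on }V_+.$$

*Proof.* Let $u_t\in V_+$ solve

$$\langle R(u_t)-\nu-t\xi,\,v-u_t\rangle\le0\qquad\forall v\in V_+.$$

The choice $v=u_t+\varphi$ with $\varphi\in V_+$ gives the asserted inequality. The choice $v=u_t-\varphi$ with $0\le\varphi\le u_t$ gives $u_t\in\mathcal K^+$.

By (F2), $\phi_\xi$ can be approximated in $V$ by functions whose modulus is at most a multiple of $u$. Hence there are $v_t\in V_+$ with $\|v_t-u-t\phi_\xi\|=o(t)$. Dominated convergence and the Lipschitz continuity of $R$ give $R(v_t)=\nu+t\xi+o(t)$ in $V^*$. Therefore

$$\gamma\|v_t-u_t\|^2\le\langle R(u_t)-R(v_t),v_t-u_t\rangle\le\langle\nu+t\xi-R(v_t),v_t-u_t\rangle\le o(t)\,\|v_t-u_t\|.\qquad∎$$

The first order part of the next lemma corresponds to the conditions in [4, 8].

**Lemma 4.2.** *We have $p\ge0$, and $p=0$ holds $\nu$-a.e. Moreover, with $W=k_{ss}(u)-p\,f_{ss}(u)$, in case (C) the function $W$ is bounded and*

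$$\int_DW\,\phi_{\theta\nu}^2\,dx\ge0\qquad\forall\theta\in L^\infty(\nu). \tag{4.2}$$

*Proof.* For $\xi$ as in Lemma 4.1, condition (4.1) implies

$$0\le\int k_s(u)\,\phi_\xi\,dx=\langle\xi,p\rangle.$$

Taking for $\xi$ the function $p^-$ gives $p\ge0$. Taking $\xi=-\nu$ then gives $p=0$ $\nu$-a.e.

Now assume (C). Lemma 3.2 yields $-\Delta p\le Cp+C$ in $\mathbb R^d$. By (F5), $p$ is bounded, and so is $W$.

Apply Lemma 4.1 to $\xi=\theta\nu$ and put $z_t=u_t-u$. Denote the Taylor remainders by

$$T_f=f(u_t)-f(u)-f_s(u)z_t,\qquad T_k=k(u_t)-k(u)-k_s(u)z_t.$$

Since $p\in V_+$ vanishes $\nu$-a.e., we have $\langle R(u_t),p\rangle\le0=\langle R(u),p\rangle$. By the adjoint equation, this means

$$\int k_s(u)z_t\,dx+\int p\,T_f\,dx\le0.$$

On the other hand, (4.1) gives $\int k_s(u)z_t\,dx+\int T_k\,dx\ge0$. Hence $\int(T_k-pT_f)\,dx\ge0$.

Divide by $t^2/2$ and let $t\downarrow0$. We have $z_t/t\to\phi_\xi$ in $L^2$, and the second derivatives are bounded and continuous in $s$ between $u$ and $u_t$. This gives (4.2). ∎

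### 4.2 Localization

We now turn (4.2) into a pointwise condition. The difficulty is that $\nu$ may be carried by a Lebesgue null set, whereas $W$ is merely a bounded function. We construct linearized states which concentrate near a compact set $K$ and cannot concentrate on a set of small density along $K$.

**Lemma 4.3.** *Assume (C), let $\varepsilon>0$, and put $E=\{x\in D:W(x)>-\varepsilon\}$. The points of $D$ at which $E$ has Lebesgue density zero form a $\nu$-null set.*

*Proof.* Suppose not. By Egorov's theorem and inner regularity, there is a compact $K\subset D$ with $\nu(K)>0$ and

$$\vartheta(r):=\sup_{x\in K}\ \sup_{0<t\le r}\ t^{-d}\,|E\cap B_t(x)|\longrightarrow0\qquad(r\downarrow0).$$

The Lebesgue density theorem gives $|E\cap K|=0$. Put $\delta(x)=\operatorname{dist}(x,K)$ and

$$X=\{\phi_{\theta\nu}:\ \theta\in L^\infty(\nu),\ \theta=0\text{ outside }K\}.$$

*Step 1: $X$ has infinite dimension.* Points have zero capacity because $d\ge2$. So $\nu$ has no atoms, and the admissible $\theta$ form an infinite dimensional space. If $\phi_{\theta\nu}=0$, then $\int\theta u\zeta\,d\nu=0$ for all $\zeta\in C_c^\infty(D)$. Since $u>0$ holds $\nu$-a.e., this forces $\theta=0$.

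*Step 2: an estimate near $K$.* Let $\phi\in X$. Then $a(\phi,\varphi)=0$ for every $\varphi\in V$ which vanishes q.e. on $K$. Lemma 3.2 shows that $-\Delta\phi^\pm\le C\phi^\pm$ in $\mathbb R^d\setminus K$. By (F5),

$$\phi(x)^2\le C\,\delta(x)^{-d}\int_{B_{\delta(x)/2}(x)}\phi(y)^2\,dy\qquad\text{for a.e. }x\text{ with }0<\delta(x)<1.$$

If $|x-y|<\delta(x)/2$, then $\delta(x)/2<\delta(y)<3\delta(x)/2$. Hence $x\in B_{2\delta(y)}(\bar y)$, where $\bar y\in K$ is a nearest point to $y$. Integrating over $x\in E\cap\{0<\delta<r\}$ and using Fubini's theorem, we obtain

$$\int_{E\cap\{\delta<r\}}\phi^2\,dx\le C\,\vartheta(3r)\,\|\phi\|_2^2\qquad(0<r<1), \tag{4.3}$$

with $C$ independent of $\phi$ and $r$.

*Step 3: compactness away from $K$.* By Step 1, there is an $L^2$-orthonormal sequence $(\phi_n)$ in $X$. Fix $r$ and let $\zeta=\min(1,\delta/r)$. From $a(\phi_n,\zeta^2\phi_n)=0$ we get

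$$\|\zeta\phi_n\|^2=\int\big(|\nabla\zeta|^2+f_s(u)\zeta^2\big)\phi_n^2\,dx\le r^{-2}+C.$$

Since $\phi_n\rightharpoonup0$ in $L^2(D)$, Rellich's theorem gives $\|\zeta\phi_n\|_2\to0$. Combining this with (4.3) and letting $r\downarrow0$, we find $\int_E\phi_n^2\,dx\to0$. As $W$ is bounded,

$$\limsup_{n\to\infty}\int_DW\phi_n^2\,dx\le-\varepsilon,$$

which contradicts (4.2). ∎

**Proposition 4.4.** *Under (C) and (4.1), we have $k_{ss}(x,u(x))\ge0$ for $\nu$-a.e. $x$.*

*Proof.* By (F3), (F4) and Lemma 4.2, $\nu$-a.e. $x$ is a Lebesgue point of both $u$ and $p$, with $u(x)>0$ and $p(x)=0$. Since $k_{ss}$ is continuous and $f_{ss}$ is bounded, $W$ has the approximate limit $k_{ss}(x,u(x))$ at such a point. If this limit is less than $-1/n$, the set $\{W>-1/n\}$ has density zero at $x$. Apply Lemma 4.3 for each $n\in\mathbb N$. ∎

**Remark 4.5.** This section used only the regularity requirements in (C), and not (2.2). The curvature of the state equation is absent from Proposition 4.4 because the adjoint state vanishes $\nu$-a.e. This is why no convexity of $f$ is needed.

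## 5 Existence of Optimal Domains

*Proof of Theorem 2.3.* Define

$$\mathcal R=\{v\in H_0^1(D):\ v^\pm\in\mathcal K^\pm,\ |\{v\ne0\}|\le m\}$$

and

$$\mathcal J(v)=\int_{\{v\ne0\}}j(v)\,dx=\int_D\big(j(v)-j(\cdot,0)\big)\,dx+\int_{\{v\ne0\}}j(\cdot,0)\,dx.$$

By Lemma 3.1, Assumption 2.2 and Fatou's lemma, $\mathcal R$ is weakly sequentially compact and $\mathcal J$ is weakly sequentially lower semicontinuous on it. Since $0\in\mathcal R$, there is a minimizer $\bar u$.

Every admissible $\Omega$ satisfies $u_\Omega\in\mathcal R$. Because $j(\cdot,0)\ge0$, its objective value is at least $\mathcal J(u_\Omega)$. Thus $\mathcal J(\bar u)$ is a lower bound for (2.1).

Put $u=\bar u^+$, $A=\{u>0\}$ and $k=k^+$. We claim that there is a classical $v_1\in\mathcal K^+\cap H_0^1(A)$ with $\mathcal J(v_1)\le\mathcal J(u)$.

First note that $u$ satisfies (4.1). Indeed, for $v\in\mathcal K^+\cap H_0^1(A)$ we have $v-\bar u^-\in\mathcal R$, and

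$$0\le\mathcal J(v-\bar u^-)-\mathcal J(\bar u)\le I(v)-I(u).$$

*Case (N).* Take $v_1=0$.

*Case (M).* Take $v_1$ from Lemma 3.3 with $\omega=A$. It is classical, it has the same positivity set as $u$, and $v_1\ge u$.

*Case (L).* Take the same $v_1$. By Lemma 4.2,

$$I(v_1)-I(u)=-(p,v_1-u)=\langle R(v_1)-R(u),p\rangle=0.$$

*Case (C).* Let $P=\{(x,s)\in D\times(0,\infty):k_s(x,s)>0\}$. On an interval where $k_s(x,\cdot)$ is positive, it is decreasing by (2.2), so it cannot vanish at the left endpoint. Hence $(x,s)\in P$ implies $(x,t)\in P$ for $0<t<s$. The relative closure $\overline P$ has the same property.

Consequently, the open set $O=(D\times(0,\infty))\setminus\overline P$ has the property that $(x,s)\in O$ implies $k_s(x,t)\le0$ for all $t\ge s$. The set

$$\omega=\{x\in D:(x,u(x))\in O\}\subset A$$

is quasi-open, since $u$ is quasi-continuous. Take $v_1$ from Lemma 3.3 for this $\omega$. Then $k(v_1)\le k(u)$ a.e. and $\{v_1>0\}=A$. Hence $\mathcal J(v_1)\le\mathcal J(u)$, and $v_1$ also satisfies (4.1).

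The defect $\nu_{v_1}$ is carried by $A\setminus\omega$. At quasi-every point of this set, $(x,v_1(x))=(x,u(x))\in\overline P$, and so $k_{ss}(x,v_1(x))<0$. Proposition 4.4, applied to $v_1$, forces $\nu_{v_1}=0$. This proves the claim.

The same argument for $\bar u^-$ gives a classical $v_2\in\mathcal K^-\cap H_0^1(\{\bar u<0\})$ with $\mathcal J(-v_2)\le\mathcal J(-\bar u^-)$. By Lemma 3.1, $\hat u=v_1-v_2$ is the state of $\hat\Omega=\{\hat u\ne0\}$. We have $|\hat\Omega|\le m$ and

$$\int_{\hat\Omega}j(\hat u)\,dx=\mathcal J(v_1)+\mathcal J(-v_2)\le\mathcal J(\bar u).$$

Hence $(\hat\Omega,\hat u)$ is optimal. ∎

## 6 Non-Existence of Optimal Domains

Throughout this section, $D=\{1<|x|<2\}$ and $m=|D|$. Let $y:\overline D\to[-1,1]$ be the radial harmonic function with boundary values $-1$ and $1$, and let $\Sigma=\{y=0\}$. We regard radial functions as functions of $y$. For these, $\Delta Z=e\,Z''$, where $e=|\nabla y|^2$ is smooth and positive on $\overline D$.

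All nonlinearities below satisfy $0\le f(\cdot,0)\in L^\infty(D)$. Testing with $v^-$ shows that every state $v$ is then non-negative, and $v\le w\in L^\infty(D)$. Moreover,

$$\lambda:=\Delta v+f(v)\ge\Delta v+f(v)\mathbf 1_{\{v>0\}}\ge0\qquad\text{in }D. \tag{6.1}$$

**Lemma 6.1.** *Let $\mu$ be a positive multiple of the surface measure on $\Sigma$. Let $u_0\in H_0^1(D)$ be continuous and positive in $D$, with $-\Delta u_0+\mu u_0=f(u_0)$. Let $j$ be continuous on $\overline D\times[0,\infty)$ with $j(\cdot,0)=0$. If $\int j(v)\,dx>\int j(u_0)\,dx$ for every state $v\ne u_0$, then (2.1) has no minimizer.*

*Proof.* If $u_0$ were the state of $\Omega$, then $D\setminus\Omega$ would have zero capacity, and hence $\mu u_0=0$. So $u_0$ is not a state.

By the density theorem of Dal Maso and Mosco [10] (see also [3, Chapter 4]), there are open sets $\Omega_n\subset D$ with the following property. For each $g\in L^2(D)$, the solutions of $-\Delta v=g$ in $H_0^1(\Omega_n)$ converge in $L^2$ to the solution of $-\Delta v+\mu v=g$ in $H_0^1(D)$.

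A subsequence of the states $u_{\Omega_n}$ converges in $L^2$ to some $u$, and then $f(u_{\Omega_n})\to f(u)$ in $L^2$. Hence $-\Delta u+\mu u=f(u)$, and strong monotonicity gives $u=u_0$. The infimum in (2.1) is therefore $\int j(u_0)\,dx$, and it is not attained. ∎

### 6.1 Two Borderline Examples

Write $\Psi_\delta(t)=\sqrt{t^2+\delta^2}-\delta$. In this subsection, $u_0$ solves $-\Delta u_0+\mu u_0=1$, and $p=y^2(1-y^2)$. Since $p$ vanishes on $\Sigma\cup\partial D$, every state $v$ satisfies

$$\int(v-u_0)\,\Delta p\,dx=\int p\,d\lambda+\int p\,(1-f(v))\,dx. \tag{6.2}$$

**Example 6.2.** The inequality in (2.2) must be strict, even for $f\equiv1$. Choose a non-zero $\zeta\in C_c(\{\Delta p<0\})$ with $0\le\zeta\le|\Delta p|$. Set $j=0$ for $s<0$ and

$$j(x,s)=s\,\Delta p+\zeta\,\big(\Psi_1(s-u_0)-\Psi_1(u_0)\big)\qquad(s\ge0).$$

By (6.2),

$$\int\big(j(v)-j(u_0)\big)\,dx=\int p\,d\lambda+\int\zeta\,\Psi_1(v-u_0)\,dx\ge0.$$

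If equality holds, $v-u_0$ is harmonic in $D\setminus\Sigma$ and vanishes on an open set. It then vanishes on one component of $D\setminus\Sigma$, hence on $\Sigma$, and hence everywhere. By Lemma 6.1 there is no minimizer, although $j_{ss}=0$ on the closure of $\{j_s>0\}$. In contrast, Theorem 2.3 gives a minimizer for $j-\varepsilon(s^+)^2$ for every $\varepsilon>0$.

**Example 6.3.** Case (L) does not extend to semilinear equations. Let $j(x,s)=s\,\Delta p$ and $f(x,s)=1-\varepsilon\Psi_1(s-u_0)$ with small $\varepsilon>0$. The right hand side of (6.2) is positive for $v\ne u_0$, so there is no minimizer.

### 6.2 Autonomous Integrands

The dimension enters Theorem 2.4 only through the next lemma. It shows that the region where a competitor lies far below the limit state is negligible compared with their squared $L^2$-distance.

**Lemma 6.4.** *Let $2\le d\le4$, let $K\subset D$ be compact, let $h$ be Lipschitz on $D$, and let $\eta,\varepsilon>0$. There is $\sigma>0$ such that*

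$$|K\cap\{\psi>\eta\}|\le\varepsilon\|\psi\|_2^2$$

*whenever $\psi+h$ is superharmonic in $D$ and $\|\psi\|_2\le\sigma$.*

*Proof.* Every superharmonic $U\in L^1(B_{2r})$ satisfies

$$|B_r\cap\{U>t\}|\le C\,r^d\,t^{-2}\Big(r^{-d}\int_{B_{2r}}|U|\,dx\Big)^2\qquad(t>0). \tag{6.3}$$

To see this, scale to $r=1$ and use the Riesz decomposition in $B_{3/2}$. The mass of $-\Delta U$ in that ball is at most $C\|U\|_{L^1(B_2)}$. For $d\le4$, the fundamental solution lies locally in weak $L^2$, which bounds the potential part. The harmonic part is bounded on $B_1$ by $C\|U\|_{L^1(B_2)}$.

Fix $t_0\in(0,\eta/2)$. Choose $r_0$ such that, for all $x\in K$, we have $B_{10r_0}(x)\subset D$ and $|h-h(x)|\le t_0$ on this ball. Extend $\psi$ by zero. Choose $\sigma$ so small that the mean of $|\psi|$ over each ball of radius at least $r_0$ is less than $t_0$.

Let $t\in[t_0,\eta/2]$ and $E=K\cap\{\psi>\eta\}$. For each Lebesgue point $x\in E$ of $\psi$, there is a largest radius $r<r_0$ for which the mean of $|\psi|$ over $B_r(x)$ equals $t$. The mean of $|\psi+h-h(x)|$ over $B_{10r}(x)$ is then at most $2t$. By (6.3),

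$$|E\cap B_{5r}(x)|\le C\eta^{-2}t^2|B_r|\le2C\eta^{-2}\,t\int_{B_r(x)\cap\{|\psi|>t/2\}}|\psi|\,dx.$$

Vitali's covering lemma gives $|E|\le2C\eta^{-2}t\int_{\{|\psi|>t/2\}}|\psi|\,dx$. Dividing by $t$ and integrating over $[t_0,\eta/2]$, we get

$$\log\frac{\eta}{2t_0}\;|E|\le4C\eta^{-2}\|\psi\|_2^2.$$

Since $C$ depends only on $d$, it suffices to take $t_0$ small. ∎

*Proof of Theorem 2.4.* We construct a limit state $u_0$ with defect on $\Sigma$ and an adjoint state $p$ vanishing on $\Sigma$. We then choose $f$ so that $u_0$ is better than every state.

*Step 1: constants.* Put $T(t,s)=j(s)-j(t)-j'(t)(s-t)$. The quotient $T(t,s)/(s-t)^2$ extends continuously to $s=t$, with value $j''(t)/2$. Moving $s_0$ slightly to the right therefore preserves the hypotheses, and we may assume $j'(s_0)>0$.

Choose $\alpha>0$ with $j(\bar s)+2\alpha\bar s<0$, and let $s_1$ minimize $j(s)+2\alpha s$ on $[0,\bar s]$. Then $s_1>0$ and

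$$j(s)\ge j(s_1)+2\alpha(s_1-s)\qquad(0\le s\le s_1). \tag{6.4}$$

Set

$$s^*=\max(s_0,s_1),\qquad M=\alpha+\max_{[0,s^*]}|j'|,\qquad C_0=\max_{[0,s^*+1]}|j''|.$$

Choose $\gamma_0>0$ and $0<\eta<\min(1,s_0/2)$ with $3\eta(C_0+1)\le\alpha$ such that, for $t\in[s_0-\eta,s_0]$,

$$j'(t)>0,\qquad T(t,s)\ge\gamma_0(s-t)^2\quad\text{if }|s-t|\le\eta. \tag{6.5}$$

Under (2.3), we choose them so that the second inequality holds for all $0\le s\le t+\eta$.

*Step 2: the limit state.* We use parameters $0<2\ell<r_2<r_1<1/4$, to be fixed in the order $r_1,r_2,\ell$. Let $\rho(y)$ be smooth with values between $s_0$ and $s_1$, equal to $s_0$ for $|y|\le r_1$ and to $s_1$ for $|y|\ge2r_1$. Put $c=-\Delta\rho/\rho$ and $L=-\Delta-c$. Then

$$\langle Lv,v\rangle=\int\rho^2|\nabla(v/\rho)|^2\,dx,\qquad L(\rho Z)=-e\,\rho^{-1}(\rho^2Z')'$$

for $v\in H_0^1(D)$ and radial $Z$. In particular, $L$ is coercive. For small $\kappa>0$, define

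$$u_0=\rho\,\bigg[1-\kappa\Big(1-\frac{|y|}{r_1}\Big)_+^2-\Big(1-\frac{1-|y|}{r_2}\Big)_+^2\bigg].$$

The bracket is concave on each side of $y=0$, has a convex kink there, and varies only where $\rho$ is constant. Hence $u_0\in H_0^1(D)$, $0<u_0\le s^*$ in $D$, and

$$Lu_0=f_0-\nu_0.$$

Here $0\le f_0\in L^\infty(D)$, and $\nu_0$ is a positive multiple of the surface measure on $\Sigma$, proportional to $\kappa$.

The solution $z\in H_0^1(D)$ of $Lz=\nu_0$ is non-negative, radial and Lipschitz. We take $\kappa$, depending on $r_1$, so small that $z\le\eta$ and $\kappa s_0\le\eta$.

*Step 3: the adjoint state.* Let $S=\{|y|<\ell\}$ and $S'=\{|y|>1-\ell\}$. Define

$$g=\begin{cases}j'(u_0)&\text{on }S\cup S',\\-\tau_\pm&\text{for }2r_1<\pm y<1-r_2,\\M&\text{elsewhere,}\end{cases}$$

and

$$\Phi(y)=\int_0^y\frac{g\rho}{e}\,dt,\qquad Z(y)=\int_0^y\frac{\Phi}{\rho^2}\,dt,\qquad p=\rho Z.$$

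The constants $\tau_\pm$ are determined by $Z(\pm1)=0$. Then $p\in H_0^1(D)$, $Lp=-g$, and $p=0$ on $\Sigma$.

We examine $y>0$; the other side is analogous. We have $Z(1)=\int_0^1gG\,dt$ with

$$G(t)=\frac{\rho(t)}{e(t)}\int_t^1\rho^{-2}.$$

This function is comparable to $1-t$, with constants independent of the parameters.

Consider first the limiting case $r_2=\ell=0$. Then $\tau_+=M\int_0^{2r_1}G\big/\int_{2r_1}^1G$ lies in $(0,\alpha)$ for small $r_1$, and we fix such an $r_1$. The function $\Phi$ first increases and then decreases, so $Z(1)=0$ forces $\Phi(1)<0$.

Since $|j'(u_0)|\le M$, both $\tau_+$ and $\Phi$ converge to these limiting versions as $r_2\to0$, uniformly in $y$ and in $\ell<r_2/2$. We can therefore fix $r_2$ such that $0<\tau_+<\alpha$ and $\Phi\le-c_1<0$ on $[1-r_2,1]$, with $c_1$ independent of $\ell$.

Now $\Phi$ is positive on $(0,2r_1]$, strictly decreasing on $[2r_1,1-r_2]$, and negative afterwards. Thus $Z$ first increases and then decreases to zero. Choosing $r_1$ and $r_2$ to suit both sides, we obtain

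$$p>0\ \text{ in }D\setminus\Sigma,\qquad u_0\le Cp\ \text{ for }|y|\ge1-r_2, \tag{6.6}$$

with $C$ independent of $\ell$.

Put $b=g-j'(u_0)$, which vanishes on $S\cup S'$. Outside $S\cup S'$, (6.4) and the choice of $M$ give

$$\alpha\le b\le2M,\qquad T(u_0,s)+b\,(u_0-s)\ge\alpha(u_0-s)\quad(0\le s\le u_0). \tag{6.7}$$

*Step 4: the state equation.* The function $b/p$, set to zero on $S\cup S'$, is bounded. Given $\ell$, choose $\delta>0$ with $\delta\le\alpha\eta/(4M)$ and $\delta\,b/p\le1$. The function $\beta(t)=t+\Psi_\delta(t)$ is increasing, with $\beta(0)=0$ and $\beta\ge-\delta$. Define

$$f(x,s)=f_0+c\,s-\frac bp\,\beta(s-u_0).$$

Assumption 2.1 holds, and $0\le f(\cdot,0)\in L^\infty(D)$. Moreover, $-\Delta u_0+\mu u_0=f(u_0)$ with $\mu=\nu_0/u_0$.

Let $v$ be any state, let $\lambda$ be as in (6.1), and put $\psi=u_0-v$. Then

$$L\psi=\lambda-\nu_0+\frac bp\,\beta(-\psi). \tag{6.8}$$

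Testing the equation for $\psi+z$ with $(\psi+z)^-$ gives $\psi\ge-z$. Hence $-\eta\le\psi\le u_0$. Testing (6.8) with $p$ gives

$$-\int j'(u_0)\,\psi\,dx=\int p\,d\lambda+\int b\,\Psi_\delta(\psi)\,dx,$$

and therefore

$$\int\big(j(v)-j(u_0)\big)\,dx=\int p\,d\lambda+\int H\,dx,\qquad H:=T(u_0,v)+b\,\Psi_\delta(\psi). \tag{6.9}$$

*Step 5: a lower bound.* From now on, all constants are independent of $\ell$, $\delta$ and $v$. We estimate $H$ pointwise.

- Outside $S\cup S'$, if $|\psi|\le\eta$, then $\Psi_\delta(\psi)\ge\psi^2/(3\eta)$ and $|T|\le C_0\psi^2$. Hence $H\ge\psi^2$.
- Outside $S\cup S'$, if $\psi>\eta$, then (6.7) gives $H\ge\alpha\psi-2M\delta\ge\alpha\psi/2$.
- On $S$, if $|\psi|\le\eta$, then (6.5) gives $H\ge\gamma_0\psi^2$.
- Everywhere, $H\ge-C_0\psi^2$.

Since $\psi\le s^*$, there is $\gamma_1>0$ with

$$\int H\,dx\ge2\gamma_1\|\psi\|_2^2-C\int_{S'}\psi^2\,dx-C\,|S\cap\{\psi>\eta\}|. \tag{6.10}$$

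Under (2.3), the last term can be omitted.

Let $\zeta$ be a fixed smooth cut-off function, equal to one for $|y|\ge1-r_2/2$ and to zero for $|y|\le1-r_2$. Test (6.8) with $\zeta^2\psi$. Using $\psi\,\beta(-\psi)\le0$, $\psi\le u_0$ and (6.6), we obtain

$$\|\zeta\psi\|^2\le C\|\psi\|_2^2+C\int p\,d\lambda.$$

Poincaré's inequality in the boundary layer gives $\int_{S'}\psi^2\,dx\le C\ell^2\|\zeta\psi\|^2$. For small $\ell$, (6.9) and (6.10) therefore imply

$$\int\big(j(v)-j(u_0)\big)\,dx\ge\gamma_1\|\psi\|_2^2-C_1\,|S\cap\{\psi>\eta\}|. \tag{6.11}$$

Under (2.3) the last term is absent, and Lemma 6.1 finishes the proof.

It remains to treat $d\le4$. Suppose that the left hand side of (6.11) is non-positive. Then $\|\psi\|_2^2\le C|S|\le C\ell$. By (6.8) and the choice of $\delta$, we have $-\Delta\psi\ge-\nu_0-C_2$. Thus $\psi+h$ is superharmonic, where $h\in H_0^1(D)$ is the radial Lipschitz solution of $-\Delta h=\nu_0+C_2$. This $h$ does not depend on $\ell$ or $v$.

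Apply Lemma 6.4 with $K=\{|y|\le1/2\}$ and $\varepsilon=\gamma_1/(2C_1)$. If $\ell$ is small enough, independently of $v$, then (6.11) yields $0\ge\frac{\gamma_1}2\|\psi\|_2^2$, so $v=u_0$. Lemma 6.1 applies again. ∎

## 7 Conclusions

A relaxed minimizer of a smooth integral objective can carry a defect only where the second derivative of the integrand is non-negative. Where the integrand keeps decreasing with the modulus of the state, the defect can be removed at no cost. Together, these facts yield optimal domains for semilinear state equations and for integrands which are neither monotone nor linear. In dimensions two to four, they account for all generic autonomous integrands that admit optimal domains for every state equation in our class.

Some questions remain. We have not determined the exact class for $d\ge5$, where our converse needs (2.3). Nor have we classified the degenerate integrands excluded from Corollary 2.5. The optimal sets obtained here are quasi-open, and their regularity under condition (C) is left for future work.

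## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[2] H. Attouch, G. Buttazzo and G. Michaille, *Variational Analysis in Sobolev and BV Spaces*, 2nd ed., SIAM, 2014.

[3] D. Bucur and G. Buttazzo, *Variational Methods in Shape Optimization Problems*, Birkhäuser, 2005.

[4] G. Buttazzo and G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, *Appl. Math. Optim.* 23 (1991), 17–49.

[5] G. Buttazzo and G. Dal Maso, An existence result for a class of shape optimization problems, *Arch. Rational Mech. Anal.* 122 (1993), 183–195.

[6] G. Buttazzo, F. P. Maiale, D. Mazzoleni, G. Tortone and B. Velichkov, Regularity of the optimal sets for a class of integral shape functionals, arXiv:2212.09118.

[7] G. Buttazzo, F. P. Maiale and B. Velichkov, Shape optimization problems in control form, arXiv:2105.03711.

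[8] G. Buttazzo and B. Velichkov, A shape optimal control problem and its probabilistic counterpart, arXiv:1704.06490.

[9] M. Chipot and G. Dal Maso, Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem, *Adv. Math. Sci. Appl.* 1 (1992), 47–81.

[10] G. Dal Maso and U. Mosco, Wiener's criterion and Γ-convergence, *Appl. Math. Optim.* 15 (1987), 15–63.

[11] T. Etling, R. Herzog, E. Loayza and G. Wachsmuth, First and second order shape optimization based on restricted mesh deformations, arXiv:1810.10313.

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[13] A. Henrot, I. Mazari and Y. Privat, Shape optimization of a Dirichlet type energy for semilinear elliptic partial differential equations, arXiv:2005.08496.

[14] I. Mazari, G. Nadin and Y. Privat, Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate, *Comm. Partial Differential Equations* 47 (2022).

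[15] I. Mazari and Y. Privat, Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients, arXiv:2110.05930.

[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976), 130–185.
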